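\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\xx{\mathbf{x}}
\def\ww{\mathbf{w}}
\def\ee{\mathbf{e}}
\def\va{\mathbf{a}}
\def\VV{\mathbf{V}}
\def\thetaa{\boldsymbol{\theta}}
\def\sig{\boldsymbol{\sigma}}
\def\FI{\mathcal{I}}
\def\sM{\mathcal{M}}
\def\sC{\mathcal{C}}
\def\sG{\mathcal{G}}

\title{Q-PRIL: Recovering Exact Ranks from Interval Labeled Data\\ with Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether exact ranks can be learned efficiently from interval labels when the ranks are noisy, the noise distribution is unknown, and the annotator forms the intervals in an unknown way that depends on the example. We give a polynomial time online algorithm, Q-PRIL, which does so for all log-concave noise. On any sequence of $T$ examples with $K$ ranks, it has log loss regret $\tilde O(K^{1/3}T^{2/3})$ against every bounded linear ranker with log-concave noise. If the noise has finite Fisher information, the regret is $\tilde O(\sqrt{KT})$. For annotators who coarsen at random, the excess absolute error on the unseen exact ranks is then $\tilde O(T^{3/4})$. These bounds are dimension free, and their exponents of $T$ cannot be improved even with exact labels and known noise. We then show that log-concavity cannot be dropped. Under the learning with errors assumption, there is no polynomial time learner even for a known, nearly uniform noise density, although the same problem is easy with exact labels.
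\end{abstract}

\section{Introduction}
In ranking, or ordinal classification, each example receives one of $K$ ordered labels, such as a rating or the stage of a disease. The usual classifier compares a linear score with $K-1$ ordered thresholds, and the PRank algorithm of \citet{CS01} learns such a classifier online. Real ratings are noisy. The standard model for them adds a random noise to the score before the thresholds are applied \citep{McC80}.

Often an annotator reports only an interval that contains the rank. \citet{AFH16} introduced interval insensitive losses for this setting, and \citet{Man18} used them to derive PRIL, a Perceptron for interval labels. In Manwani's experiments on noisy data, PRIL predicted the \emph{exact} ranks about as well as PRank trained on exact ranks. The analysis of PRIL does not explain this. Its mistake bounds measure only the distance to the reported interval, and its regret bound is linear in the number of trials. This leaves open when interval labels can really replace exact labels.

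Earlier work gives efficient methods when one of the difficulties is absent. With exact labels, Isotron \citep{KS09,KKKS11} learns the probability of each event $\{y\le k\}$ for any unknown bounded noise density. With intervals, this event is hidden whenever the interval contains both $k$ and $k+1$. Whether that happens depends on $y$, so the remaining examples are biased. \citet{FKKT21} remove such a bias when the annotator ignores the example. If the noise density is known and log-concave, the log likelihood of the intervals is concave in the weights and thresholds \citep{Pra81}. If the density is unknown, the likelihood is no longer jointly concave. This case has been treated for exactly observed real responses \citep{DSS11,FKXS24}. Finally, omnipredictors compete with linear predictors under many losses at once \citep{GKRSW22}. They are efficient for two labels \citep{OKK25}, while the multiclass algorithm of \citet{HTY26} uses about $\epsilon^{-(K+1)}$ exactly labeled examples for accuracy $\epsilon$.

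In this paper, the noise and the annotator are both unknown, and the annotator may adapt to the example and to the past. We propose \textbf{Q-PRIL} (quantile PRIL), which keeps a linear ranker for each quantile level. We show that it preserves the order of its predictions, and that it has sublinear regret against all log-concave noise models simultaneously, on every sequence of intervals. We deduce that it learns the exact ranks, with the best exponent of $T$ that exact labels would allow. We know of no earlier polynomial time algorithm with either guarantee. We also prove that a small departure from log-concavity makes the problem computationally hard. Since Isotron needs no log-concavity, this barrier is caused by the intervals.

Q-PRIL chooses its predictions by defensive forecasting \citep{VTS05}, and its multiplicative steps are those of Prod \citep{CMS07} and Soft-Bayes \citep{OLL17}. It describes the noise by its density quantile function, as \citet{FKXS24} do. The new step is to bound the interval likelihood of every log-concave model by a linear expression in which each term involves only one predicted cumulative probability. A prediction then requires only $K-1$ scalar root searches.

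Section~\ref{sec:model} sets up the problem. Section~\ref{sec:alg} derives the algorithm and analyzes it. Section~\ref{sec:hard} proves the hardness result, and Section~\ref{sec:concl} concludes.

\section{Noisy Ordinal Classification with Interval Labels}
\label{sec:model}
Instances lie in the unit ball of $\R^d$, and ranks lie in $[K]=\{1,\ldots,K\}$ with $K\ge2$. A \emph{noisy ranker} $P=(\ww,\thetaa,f)$ has weights $\ww$, thresholds $\theta_1\le\ldots\le\theta_{K-1}$ and a noise density $f$ with distribution function $F$. It draws $\xi\sim f$ and gives $\xx$ the rank
\[
y=1+\sum_{k=1}^{K-1}\I_{\{\ww\cdot\xx+\xi>\theta_k\}}.
\]
The probability that $y$ falls in $I=[l,r]$ is
\[
P(I\mid\xx)=F(\theta_r-\ww\cdot\xx)-F(\theta_{l-1}-\ww\cdot\xx),
\]
where the first term is $1$ if $r=K$ and the second is $0$ if $l=1$. The location and scale of the noise can be absorbed in $\ww$ and $\thetaa$, so we normalize $f(0)=\max f=1$.

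For $B\ge1$, let $\sM_B$ be the set of noisy rankers with $\|\ww\|\le B$, $\max_k|\theta_k|\le B$ and $f$ log-concave. This allows Gaussian, logistic, Gumbel, Laplace, exponential and uniform noise, among others. The Fisher information is $\FI(f)=\int (f')^2/f$ if $f$ is absolutely continuous, and is infinite otherwise.

In trial $t=1,\ldots,T$, where $T\ge2$, the learner sees $\xx^t$, predicts a distribution $\hat p^t$ on $[K]$, and receives an interval $I^t$. Its loss is $-\log\hat p^t(I^t)$, and its regret against $P$ is
\[
R_T(P)=\sum_{t=1}^T\log\frac{P(I^t\mid\xx^t)}{\hat p^t(I^t)}.
\]

Our regret bounds assume nothing about the data. To recover exact ranks we need a link between ranks and intervals. A \emph{cut set} $\sC\subseteq[K-1]$ partitions the ranks into intervals by separating $k$ from $k+1$ for each $k\in\sC$. An annotator is \emph{$\rho$-informative} if it works as follows.
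\begin{enumerate}
\item Knowing $\xx^t$ and the past, it selects a distribution on cut sets with $\Pr(k\in\sC)\ge\rho$ for every $k$.
\item It draws $\sC^t$ from this distribution, independently of the rank $y^t$.
\item It reports only the interval of the partition that contains $y^t$.
\end{enumerate}
This is coarsening at random, the classical condition under which likelihood inference may ignore the annotator \citep{HR91}. For example, cutting at all even or at all odd positions with equal probability gives $\rho=1/2$. Apart from the two extreme ranks, this is the first labeling scheme in the experiments of \citet{Man18}.

We use two known facts about a log-concave density $f$. Let $Q=F^{-1}$, and let $A=f\circ Q$ be the density quantile function.
\begin{itemize}
\item[(F1)] The functions $\log F$ and $\log(1-F)$ are concave, and $\log(F(b)-F(a))$ is concave on $\{a<b\}$ \citep{Pra81}.
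\item[(F2)] $A$ is concave on $(0,1)$, with $Q'=1/A$ and $A'=(\log f)'\circ Q$ almost everywhere \citep{Bob96}. If $\FI(f)<\infty$, then $A(0+)=A(1-)=0$, and substitution gives $\int_0^1(A')^2=\FI(f)$.
\end{itemize}
Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

\section{Quantile Perceptron Ranking}
\label{sec:alg}
The learner will choose cumulative probabilities $0=u_0<u_1<\ldots<u_K=1$, so that $[l,r]$ has probability $u_r-u_{l-1}$. The algorithm is derived from the following bound on the advantage of a noisy ranker over such a prediction.

\begin{lemma}\label{lem:tangent}
Let $f$ be a continuous log-concave density. Put $g(u,z)=A(u)(z-Q(u))$ for $0<u<1$, and $g(0,\cdot)=g(1,\cdot)=0$. Let $0\le u<v\le1$ and $z^-\le z^+$, where $z^-=-\infty$ if $u=0$, $z^+=\infty$ if $v=1$, and they are finite otherwise. Then
\[
\log\frac{F(z^+)-F(z^-)}{v-u}\le\frac{g(v,z^+)-g(u,z^-)}{v-u}.
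\]
\end{lemma}
\begin{proof}
Let $0<u<v<1$. By (F1), $\log(F(b)-F(a))$ lies below its tangent plane at $(a,b)=(Q(u),Q(v))$. There its value is $\log(v-u)$ and its gradient is $(-A(u),A(v))/(v-u)$, which gives the claim. If only $u=0$ or only $v=1$, use the tangent of $\log F$ or of $\log(1-F)$ instead. If $u=0$ and $v=1$, both sides vanish.
\end{proof}

At threshold $k$ the lemma involves
\[
g(u,\theta_k-\ww\cdot\xx)=A(u)\theta_k-A(u)\ww\cdot\xx-A(u)Q(u).
\]
This is linear in the functions $A\theta_k$, $A\ww$ and $AQ$. Q-PRIL learns these functions directly and does not require them to share a factor. It takes $u_k$ to be a zero of its current estimate $g_k^t$. The estimated advantage is then zero whichever interval arrives.

We represent functions on a grid of size $n=KT$. For absolutely continuous functions on $[0,1]$ that vanish at both ends and have square integrable derivatives, let $\langle h_1,h_2\rangle=\int h_1'h_2'$, with norm $\|\cdot\|$. By the Cauchy--Schwarz inequality,
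\begin{equation}\label{eq:holder}
|h(v)-h(u)|\le\|h\|\sqrt{|v-u|}.
\end{equation}
Let $\sG$ be the subspace of functions that are linear between consecutive points $j/n$. Linear interpolation $h\mapsto\tilde h$ is the orthogonal projection onto $\sG$. Hence $\|\tilde h\|\le\|h\|$, and $|h-\tilde h|\le\|h\|/\sqrt n$ everywhere by \eqref{eq:holder}.

The tent $\tau_s(u)=\min(s,u)-su$ satisfies $\langle\tau_s,h\rangle=h(s)$ and $\|\tau_s\|^2=s(1-s)$. For $j\in[n-1]$, $i\in[K]$ and $0\le k\le K$, define
\[
\phi_j=\frac{\tau_{j/n}}{\|\tau_{j/n}\|},\qquad
\zeta_i(k)=\begin{cases}+1&k\ge i\\-1&k<i.\end{cases}
\]
The $\phi_j$ form a basis of $\sG$, with $\|\phi_j\|=1$ and $0\le\phi_j\le1/2$.

Q-PRIL stores a function $\VV:[0,1]\to\R^{d+1}$ with coordinates in $\sG$, and positive numbers $a_0$ and $a_{ij}$. Inner products of vector valued functions are summed over coordinates. With $\bar\xx=(\xx,1)$ and $\eta=1/(2\sqrt n)$, its estimate in trial $t$ is
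\begin{equation}\label{eq:g}
g_k^t(u)=\VV^t(u)\cdot\bar\xx^t+\frac{a_0^t}{T}\Big(\frac kK-u\Big)+\eta\sum_{i,j}a_{ij}^t\,\zeta_i(k)\phi_j(u),\qquad 0\le k\le K.
\end{equation}
The weights $\VV$ are updated additively. The numbers $a_{ij}$, which encode the thresholds, are updated multiplicatively. The term with $a_0$ keeps small predicted probabilities under control. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[h]
\caption{Q-PRIL}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $K$, $T$
\STATE \textbf{Initialize} $\VV^1=\mathbf 0$, $a_0^1=n$, and $a_{ij}^1=1/K$ for $i\in[K]$, $j\in[n-1]$
\FOR{$t\leftarrow1$ to $T$}
\STATE Get $\xx^t$. Set $u_0=0$ and $u_K=1$
\STATE For $k\in[K-1]$, let $u_k$ be the smallest zero of $g_k^t$ in $[0,1]$
\STATE Predict $\hat p^t(k)=(1-1/T)(u_k-u_{k-1})+1/n$ and the rank $\hat y^t=\min\{k:\hat p^t([1,k])\ge1/2\}$
\STATE Get $I^t=[l,r]$. Set $u=u_{l-1}$, $v=u_r$, $D_t=\max(v-u,1/n)$ and $h^t=\tilde\tau_v-\tilde\tau_u$
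\STATE $\delta_0^t=\big((r-l+1)/K-(v-u)\big)/D_t$
\STATE $\delta_{ij}^t=\big(\zeta_i(r)\phi_j(v)-\zeta_i(l-1)\phi_j(u)\big)/D_t$
\STATE $\VV^{t+1}=\VV^t+h^t\bar\xx^t/D_t$
\STATE $a_0^{t+1}=a_0^t(1+\delta_0^t/T)$ and $a_{ij}^{t+1}=a_{ij}^t(1+\eta\delta_{ij}^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm is deterministic and is not told $B$, $f$ or $\rho$. Prefix sums over $i$ and $j$ give all the $g_k^t$ on the grid, and a scan finds their zeros. A trial takes $O(KT(d+K))$ arithmetic operations.

\subsection{Kernel Q-PRIL}
The instances enter only through inner products. For a kernel $\kappa$ with $\kappa(\xx,\xx)\le1$, the first term of \eqref{eq:g} becomes
\[
\sum_{s<t}\frac{h^s(u)}{D_s}\big(1+\kappa(\xx^s,\xx^t)\big).
\]
The upper bounds below do not involve $d$. They hold unchanged, with $\|\ww\|$ the norm in feature space.

\subsection{Analysis}
We first check that the predictions are well defined.

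\begin{lemma}[Order Preservation]\label{lem:order}
In every trial, $a_0^t$ and all $a_{ij}^t$ are positive, the zeros $u_k$ exist, and $0<u_1<\ldots<u_{K-1}<1$. Moreover $g_k^t(u_k)=0$ for all $0\le k\le K$.
\end{lemma}
\begin{proof}
Suppose the numbers $a_0^t,a_{ij}^t$ are positive, as they are for $t=1$. Functions in $\sG$ vanish at $0$ and $1$. So $g_0^t(0)=g_K^t(1)=0$, and $g_k^t(0)>0>g_k^t(1)$ for $k\in[K-1]$. Thus $u_k\in(0,1)$ exists and $g_k^t\ge0$ on $[0,u_k]$. Since $\zeta_i$ is nondecreasing and $\phi_j\ge0$, we have $g_{k+1}^t>g_k^t$ everywhere. Hence $u_{k+1}>u_k$.

Next, $\delta_0^t\ge-1$. By \eqref{eq:holder}, $\delta_{ij}^t\ge-|\phi_j(v)-\phi_j(u)|/D_t\ge-\sqrt n$. Every multiplicative factor is therefore at least $1/2$, and positivity passes to trial $t+1$.
\end{proof}

The size of an update grows with $1/D_t$, which can be as large as $n$. The next lemma shows that its average is at most $5K$ on every sequence.

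\begin{lemma}\label{lem:potential}
For every input sequence and all $i,j$,
\[
\sum_{t=1}^T\frac1{D_t}\le5n,\qquad \|\VV^{T+1}\|\le\sqrt{14n},\qquad \sum_{t=1}^T\log(1+\eta\delta_{ij}^t)\le\log(7nK).
\]
\end{lemma}
\begin{proof}
Let $S=\sum_t1/D_t$ and $\Phi^t=\frac12\|\VV^t\|^2+a_0^t+\sum_{i,j}a_{ij}^t$. Then $\Phi^1\le2n$. We have $\langle h^t,h\rangle=h(v)-h(u)$ for $h\in\sG$, so $\|h^t\|^2\le v-u\le D_t$ by \eqref{eq:holder}. Expanding the updates and using Lemma~\ref{lem:order},
\[
\Phi^{t+1}-\Phi^t=\frac{g_r^t(u_r)-g_{l-1}^t(u_{l-1})}{D_t}+\frac{\|h^t\|^2\|\bar\xx^t\|^2}{2D_t^2}\le\frac1{D_t}.
\]
Thus $\Phi^{T+1}\le2n+S$. On the other hand, since $0<1/(nD_t)\le1$,
\[
1+\frac{\delta_0^t}T\ge1+\frac1{nD_t}-\frac1T\ge\Big(1+\frac1{nD_t}\Big)\Big(1-\frac1T\Big)\ge2^{1/(nD_t)}\Big(1-\frac1T\Big).
\]
As $(1-1/T)^T\ge1/4$, we get $\Phi^{T+1}\ge a_0^{T+1}\ge n2^{S/n}/4$. So $2^{S/n}\le8+4S/n$, which forces $S\le5n$. Hence $\Phi^{T+1}\le7n$. The other two claims follow because every term of $\Phi^{T+1}$ is nonnegative.
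\end{proof}

\subsubsection*{Regret Analysis}
We begin with noise of finite Fisher information.

\begin{theorem}\label{thm:regret}
For every sequence $(\xx^1,I^1),\ldots,(\xx^T,I^T)$ and every $P=(\ww,\thetaa,f)\in\sM_B$ with $\FI=\FI(f)<\infty$, Q-PRIL satisfies
\[
R_T(P)\le O\big(B\sqrt{\FI KT}\,\log^{3/2}(KT)\big).
\]
\end{theorem}
\begin{proof}
We express $P$ in the coordinates of the algorithm, define a quantity $G_t$ whose sum is bounded by Lemma~\ref{lem:potential}, and compare $G_t$ with the regret in trial $t$.

\emph{Step 1: the noise.} By (F2), $\|A\|=\sqrt\FI$. Also $\FI\ge1$, because $\max A=1$. The function $\log(1-F)$ is concave and has slope at most $-1$ at $0$. So $1-F(z)\le e^{-z}$ for $z\ge0$, and likewise $F(-z)\le e^{-z}$. Hence $|Q|\le\log n$ on $[1/n,1-1/n]$.

Let $\bar Q$ be the continuous function that equals $Q$ on this interval and is constant on each side of it. Put $H=A\bar Q$. Since $Q'=1/A$, we have $\|H\|\le1+\sqrt\FI\log n$. For $u\le s\le1/n$, concavity gives $A(s)\ge A(u)(1-s)/(1-u)\ge A(u)/2$. Therefore
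\[
|A(u)Q(u)-H(u)|=A(u)\int_u^{1/n}\frac{ds}{A(s)}\le\frac2n\qquad(0<u\le1/n),
\]
and the same bound holds near $1$. Define
\[
\tilde g(u,z)=\tilde A(u)z-\tilde H(u),\qquad E=2B\|A\|+\|H\|,\qquad \varepsilon=\frac E{\sqrt n}+\frac2n.
\]
Then $E=O(B\sqrt\FI\log n)$, and for $|z|\le2B$,
\begin{equation}\label{eq:approx}
\|\tilde g(\cdot,z)\|\le E,\qquad \sup_u|\tilde g(u,z)-g(u,z)|\le\varepsilon.
\end{equation}

Write $\tilde A=\sum_j\mu_j\phi_j$ and $\mu=\sum_j\mu_j$. Each $\mu_j$ is a positive multiple of the decrease in slope of $\tilde A$ at $j/n$, so $\mu_j\ge0$ by concavity. Let $\psi\in\sG$ interpolate $\sqrt{u(1-u)}$. Then $\langle\phi_j,\psi\rangle=1$ for all $j$. The two end cells of the grid each contribute at most $1$ to $\|\psi\|^2$, so
\[
\|\psi\|^2\le2+\int_{1/n}^{1-1/n}\frac{du}{4u(1-u)}\le2+\tfrac12\log n.
\]
Thus $\mu=\langle\tilde A,\psi\rangle=O(\sqrt{\FI\log n})$.

\emph{Step 2: the weights and thresholds.} In this proof set $\theta_0=-B$ and $\theta_K=B$. The numbers $\nu_i=(\theta_i-\theta_{i-1})/(2B)$, $i\in[K]$, are nonnegative and sum to one, and $\theta_k=B\sum_i\nu_i\zeta_i(k)$ for $0\le k\le K$. Let $\VV^*=-(\tilde A\ww,\tilde H)$, so that $\|\VV^*\|\le E$. Define
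\[
G_t=\langle\VV^*,\VV^{t+1}-\VV^t\rangle+\frac B\eta\sum_{i,j}\nu_i\mu_j\log(1+\eta\delta_{ij}^t).
\]
By Lemma~\ref{lem:potential},
\begin{equation}\label{eq:sumG}
\sum_tG_t\le E\sqrt{14n}+2B\mu\sqrt n\log(7nK)=O\big(B\sqrt{\FI n}\log^{3/2}n\big).
\end{equation}

\emph{Step 3: a lower bound on $G_t$.} Fix a trial and drop the index $t$. The number $\eta\delta_{ij}$ may be large, so we cannot simply linearize the logarithm. We use instead
\begin{equation}\label{eq:scalar}
\log(1+a+b)\ge a-4a^2+\frac b{1+4b}\qquad(a\ge-1/2,\ b\ge0).
\end{equation}
To see this, note that $\log(1+a+b)\ge a+b-(a+b)^2/(1+a+b)$. Since $1+a+b\ge\frac14+(\frac14+b)$, the Cauchy--Schwarz inequality bounds the last fraction by $4a^2+b^2/(\frac14+b)$. This gives \eqref{eq:scalar}.

Choose a point $\vartheta=(1-\lambda)\theta_{l-1}+\lambda\theta_r$ with $\lambda\in[0,1]$ as follows. If $l=1$, take $\vartheta=\theta_r$. If $l>1$ and $r=K$, take $\vartheta=\theta_{l-1}$. Otherwise let $\vartheta$ maximize $f(\vartheta-\ww\cdot\xx)$ on $[\theta_{l-1},\theta_r]$. Put $\bar\zeta_i=(1-\lambda)\zeta_i(l-1)+\lambda\zeta_i(r)$, and split $\delta_{ij}=\alpha_{ij}+\beta_{ij}$ with
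\[
\alpha_{ij}=\frac{\bar\zeta_i(\phi_j(v)-\phi_j(u))}D,\qquad
\beta_{ij}=\frac{(\zeta_i(r)-\bar\zeta_i)\phi_j(v)+(\bar\zeta_i-\zeta_i(l-1))\phi_j(u)}D.
\]
Then $\alpha_{ij}^2\le1/D\le n$ by \eqref{eq:holder}, and $0\le\beta_{ij}\le1/D$. With $c=1/(1+4\eta/D)$, inequality \eqref{eq:scalar} gives
\[
\eta^{-1}\log(1+\eta\delta_{ij})\ge\alpha_{ij}+c\beta_{ij}-4\eta/D.
\]
Sum this with weights $B\nu_i\mu_j$ and add the first term of $G$, which equals $(\VV^*(v)-\VV^*(u))\cdot\bar\xx/D$. We obtain
\begin{equation}\label{eq:Glower}
G\ge\frac{\tilde g(v,z^+)-\tilde g(u,z^-)}D-\frac{4\eta B\mu}D,
\end{equation}
where
\[
z^+=\vartheta+c(\theta_r-\vartheta)-\ww\cdot\xx,\qquad z^-=\vartheta+c(\theta_{l-1}-\vartheta)-\ww\cdot\xx.
\]
These satisfy $-2B\le z^-\le z^+\le2B$. So the effect of the logarithm is to shrink the interval between the two thresholds towards $\vartheta$ by the factor $c$.

\emph{Step 4: comparison with the regret.} There are two cases.
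\begin{enumerate}
\item $v-u\ge1/n$. Then $D=v-u$. By Lemma~\ref{lem:order}, $u=0$ exactly when $l=1$, and $v=1$ exactly when $r=K$. In these cases the corresponding term of \eqref{eq:Glower} is zero, and we reset $z^-=-\infty$ or $z^+=\infty$. We claim that
\[
F(z^+)-F(z^-)\ge c\,P(I\mid\xx).
\]
If $l=1$ or $r=K$, the left side equals $P(I\mid\xx)$ by the choice of $\vartheta$. Otherwise, moving a point of $[\theta_{l-1},\theta_r]$ towards $\vartheta$ does not decrease the unimodal function $f(\cdot-\ww\cdot\xx)$, and the claim follows by a change of variables. Now Lemma~\ref{lem:tangent}, \eqref{eq:approx}, \eqref{eq:Glower} and $-\log c\le4\eta/D$ give
\[
\log\frac{P(I\mid\xx)}{\hat p(I)}\le G+\frac{4\eta+4\eta B\mu+2\varepsilon}D-\log\Big(1-\frac1T\Big).
\]
\item $v-u<1/n$. Then $1/D=n$, so by Lemma~\ref{lem:potential} there are at most five such trials. Since $\tilde A\ge0$, we have $\tilde g(v,z^+)\ge\tilde g(v,z^-)$. By \eqref{eq:holder} and \eqref{eq:approx}, the first fraction in \eqref{eq:Glower} is at least $-E\sqrt n$. As $\hat p(I)\ge1/n$,
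\[
\log\frac{P(I\mid\xx)}{\hat p(I)}\le\log n\le G+\frac{4\eta B\mu}D+E\sqrt n+\log n.
\]
\end{enumerate}
Summing over the trials and using $\sum_t1/D_t\le5n$,
\[
R_T(P)\le\sum_tG_t+5n(4\eta+4\eta B\mu+2\varepsilon)+5(E\sqrt n+\log n)+\log4.
\]
By Step 1 and \eqref{eq:sumG}, each term is at most $O(B\sqrt{\FI n}\log^{3/2}n)$.
\end{proof}

Densities with a jump, such as the uniform and the exponential, have infinite Fisher information. The same algorithm handles them at a slower rate.

\begin{theorem}\label{thm:general}
For every input sequence and every $P\in\sM_B$, Q-PRIL satisfies
\[
R_T(P)\le O\big(K^{1/3}(BT)^{2/3}\log^{3/2}(KT)\big).
\]
\end{theorem}
\begin{proof}
Let $\Lambda=(T/(B^2K))^{1/3}$. If $\Lambda<2$, the claim follows from $R_T(P)\le T\log n$. Otherwise put $f_\Lambda(z)=\sup_sf(s)e^{-\Lambda|z-s|}$. Then $f_\Lambda\ge f$ and $f_\Lambda(0)=\max f_\Lambda=1$, and $\log f_\Lambda$ is concave and $\Lambda$-Lipschitz.

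For $0<a<1$, the set $\{f_\Lambda>a\}$ lies within distance $\Lambda^{-1}\log(1/a)$ of the interval $\{f>a\}$. Integrating over $a$ gives $Z:=\int f_\Lambda\in[1,1+2/\Lambda]$. So $f_1(z)=f_\Lambda(Zz)$ is a normalized log-concave density, and
\[
\FI(f_1)\le Z\Lambda\int|f_1'|=2Z\Lambda\le4\Lambda.
\]
The ranker $P_1=(\ww/Z,\thetaa/Z,f_1)$ belongs to $\sM_B$, and $P_1(I\mid\xx)\ge P(I\mid\xx)/Z$ for all $I$ and $\xx$. Hence $R_T(P)\le R_T(P_1)+2T/\Lambda$. Applying Theorem~\ref{thm:regret} to $P_1$ finishes the proof.
\end{proof}

\subsubsection*{Recovering the Exact Ranks}
Let $y^*(\xx)=\min\{k:P([1,k]\mid\xx)\ge1/2\}$. This median has the smallest expected absolute error among all predictors. Indeed, writing $|\hat y-y|=\sum_k|\I_{\{\hat y\le k\}}-\I_{\{y\le k\}}|$ shows that for any rank $\hat y$ and $y\sim P(\cdot\mid\xx)$,
\begin{equation}\label{eq:excess}
\E|\hat y-y|-\E|y^*-y|=\sum_{\min(\hat y,y^*)\le k<\max(\hat y,y^*)}\big|2P([1,k]\mid\xx)-1\big|.
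\end{equation}

\begin{theorem}\label{thm:exact}
Let the instances be chosen by an adaptive adversary. Given $\xx^t$ and the past, let $y^t$ be drawn from a fixed $P\in\sM_B$, and let $I^t$ come from a $\rho$-informative annotator. Let $R$ be the bound of Theorem~\ref{thm:regret} or \ref{thm:general} for $P$, and let $e_t=\max_k|\hat p^t([1,k])-P([1,k]\mid\xx^t)|$. Then
\[
\E\sum_{t=1}^Te_t^2\le\frac R{2\rho},\qquad
\E\sum_{t=1}^T\big(|\hat y^t-y^t|-|y^*(\xx^t)-y^t|\big)\le K\sqrt{\frac{2TR}\rho}.
\]
\end{theorem}
\begin{proof}
Condition on the past, on $\xx^t$ and on the annotator's choice of distribution. This fixes $\hat p^t$ and an index $k\in[K-1]$ attaining $e_t$. Given $\sC^t$ as well, the expected regret in trial $t$ is the Kullback--Leibler divergence between the distributions that $P(\cdot\mid\xx^t)$ and $\hat p^t$ induce on the partition. It is nonnegative. If $k\in\sC^t$, then $[1,k]$ is a union of parts, and the divergence is at least $2e_t^2$ by Pinsker's inequality. This happens with probability at least $\rho$, so $2\rho\,\E\sum_te_t^2\le\E R_T(P)\le R$.

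For $\hat y=\hat y^t$ and each $k$ in the sum \eqref{eq:excess}, the number $1/2$ lies between $P([1,k]\mid\xx^t)$ and $\hat p^t([1,k])$. So the sum is at most $2Ke_t$. The Cauchy--Schwarz inequality gives the second claim.
\end{proof}

With finite Fisher information, the excess error is thus $K^{5/4}B^{1/2}\FI^{1/4}\rho^{-1/2}T^{3/4}$ up to logarithmic factors. For arbitrary log-concave noise it grows at most as $T^{5/6}$, again up to logarithms.

\subsubsection*{Lower Bounds}
We now show that the exponents $1/2$, $2/3$ and $3/4$ are optimal among dimension free bounds, together with their powers of $B$. The arguments are standard. The second is of the type used by \citet{WHGS22}.

\begin{theorem}\label{thm:lower}
Let $d\ge T\ge16B^2$. Even with exact labels and known noise, every learner suffers each of the following in expectation on some input.
\begin{enumerate}
\item Regret at least $B\sqrt T/2$ against a ranker in $\sM_B$ with $\FI=4$.
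\item Regret at least $\lfloor(BT/e)^{2/3}\rfloor$ against a ranker in $\sM_B$ with uniform noise.
\item Excess absolute error at least $(K-1)\sqrt B\,T^{3/4}/16$ in the setting of Theorem~\ref{thm:exact}, with $\FI=4$.
\end{enumerate}
\end{theorem}
\begin{proof}
We make all thresholds equal, so only the ranks $1$ and $K$ occur. In parts 1 and 3 the thresholds are $0$ and $f(z)=e^{-2|z|}$. For this density $\FI=4$, and $F(\beta)-1/2\in[\beta/2,\beta]$ for $0\le\beta\le1/4$.
\begin{enumerate}
\item Let $\xx^t=\ee_t$ and choose the labels by fair coins. The learner's expected loss is at least $T\log2$. Take $w_t=\pm B/\sqrt T$ with signs matching the labels. The expected regret is at least $T\log(1+B/\sqrt T)\ge B\sqrt T/2$.
\item Let $\xx^t=\ee_t$ and $m=\lfloor(BT/e)^{2/3}\rfloor\in[B^2,T]$. Give rank $K$ to a uniformly random set of $m$ trials. The learner's expected loss is at least $\log\binom Tm\ge m\log(T/m)$. Take noise uniform on $[-1/2,1/2]$ and thresholds $1/2$. Let $w_t=B/\sqrt m$ on the chosen set and $w_t=0$ elsewhere. This ranker has loss $m\log(\sqrt m/B)$. The difference is at least $m\log(BT/m^{3/2})\ge m$.
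\item Let $\ell=\lfloor\sqrt T/(4B)\rfloor$ and $\beta=B\sqrt{\ell/(2T)}$. Present $\ee_1,\ee_2,\ldots$ for $\ell$ trials each. At most $2T/\ell$ coordinates are used, and we give them independent random weights $\pm\beta$. The labels of one coordinate are coins with bias $\pm\gamma$, where $\gamma\in[\beta/2,\beta]$. Over $\ell$ tosses, the divergence between the two cases is at most $16\ell\gamma^2\le1/2$, so their total variation distance is at most $1/2$. Hence $\E|\hat y^t-y^*|\ge(K-1)/4$ in every trial. By \eqref{eq:excess}, each trial has expected excess error at least $(K-1)\beta/4$. Finally, $\beta\ge\sqrt B\,T^{-1/4}/4$.\qedhere
\end{enumerate}
\end{proof}

\section{Hardness without Log-Concavity}
\label{sec:hard}
In this section the examples are independent and identically distributed, $\|\ww\|\le1$, $\max_k|\theta_k|\le1$, and the annotator is $\rho$-informative and looks only at $\xx$. Call a learner \emph{efficient} if, with probability at least $1/2$, it returns a predictor with excess absolute error at most $\epsilon$, and both training and prediction take time polynomial in $d$, $K$, $1/\rho$ and $1/\epsilon$. By Theorem~\ref{thm:exact} and Markov's inequality, stopping Q-PRIL at a random trial gives an efficient learner for log-concave noise. We show that none exists for slightly more general noise.

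\begin{assumption}[Learning with errors]\label{as:lwe}
There are an odd modulus $q=q(d)$ with $d\le q\le\mathrm{poly}(d)$, and a known symmetric distribution $\chi$ on the integers in $[-q/12,q/12]$, with the following property. No polynomial time algorithm finds a uniformly random $\sig\in\{\pm1\}^d$ with inverse polynomial probability from samples $(\xx,\ \sig\cdot\xx+e\bmod q)$, where $\xx$ is uniform on $\Z_q^d$ and $e\sim\chi$.
\end{assumption}

For a suitable polynomial $q$ and a truncated discrete Gaussian $\chi$, this follows from the hardness of the standard problem of \citet{Reg09}, by the reduction of \citet{Mic18}.

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{as:lwe}, there is no efficient learner for the noise densities that take values in $[1-2/\sqrt d,1]$ on an interval and vanish outside it. This holds even if the density and the distribution of $\xx$ are known and $\rho=1/(8K)$.
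\end{theorem}

The idea is to hide $\sig$ in both the weights and the spacing of the thresholds. The annotator chooses cuts whose average displacement equals the score, which cancels the effect of the score on the response. The frequencies of short intervals would still reveal the spacing. The annotator masks them by correlating its choices with a small periodic ripple in the noise density. We then generate the resulting examples from samples of Assumption~\ref{as:lwe}. For this we use rejection sampling, as \citet{DKMR22} do for noisy halfspaces, and we shift samples to obtain functions of the secret, as in \citet{ACPS09}.

\paragraph{The ranker.} Let $d$ be large, $m=4d^2q$ and $K=2m+2$. We rename the ranks $-m,\ldots,m+1$, so the cuts are $k=-m,\ldots,m$. Define a walk in $\Z^d$ that starts at $\va_0=\mathbf 0$. For $i=1,\ldots,d$ in turn, it takes $2dq$ unit steps in direction $\ee_i$ and then $2dq$ steps back. This defines $\va_0,\ldots,\va_m$, and we set $\va_{-k}=-\va_k$. Let $\xx$ be uniform on $\{0,\ldots,q-1\}^d$. With $\Delta=m^{-5}/2$, take
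\[
\ww=\sig,\qquad\theta_k=\frac{kq}4+\sig\cdot\va_k,\qquad f(z)=\Delta\Big(1+\frac1{\sqrt q}\cos\frac{2\pi z}q\Big)\quad\text{for }|z|\le m^5.
\]
Consecutive thresholds differ by $q/4\pm1$. We work in these units. Dividing $\xx$ by $q\sqrt d$ and rescaling the noise so that $f(0)=1$ gives a ranker with the bounds required in the theorem.

Put
\[
b_k=\sig\cdot(\va_k-\xx),\qquad z_k=\frac{kq}4+b_k,\qquad\varphi_k=\frac{2\pi z_k}q,\qquad\varepsilon=\frac{\Delta\sqrt q}{2\pi}.
\]
Then
\begin{equation}\label{eq:cdf}
\Pr(y\le k\mid\xx)=F(z_k)=\Big(\frac12+\frac{\Delta kq}4\Big)+\Delta b_k+\varepsilon\sin\varphi_k.
\end{equation}

\begin{lemma}\label{lem:annotator}
Let $\omega=e^{2\pi\mathrm i/q}$. For large $d$ and every $\sig$, there is a $1/(8K)$-informative annotator that reports the interval $I$ on instance $\xx$ with probability
\begin{equation}\label{eq:law}
p_0(I,\xx)+\mathrm{Re}\sum_{(h,\va)\in\mathcal F}c_{h,\va}(I,\xx)\,\omega^{h\sig\cdot(\xx+\va)}.
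\end{equation}
Here $\mathcal F\subseteq\{1,2\}\times\Z_q^d$ has polynomial size. The set $\mathcal F$ and the functions $p_0$ and $c_{h,\va}$ do not depend on $\sig$ and are computable in polynomial time. For all $I$ and $\xx$, they satisfy $2\sum_{\mathcal F}|c_{h,\va}|\le p_0\le1/2$.
\end{lemma}
\begin{proof}
Fix $\xx$. For a polynomial in $\sig$, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and $\|b_k\|_1\le m$ and $\|z_k\|_1\le m^2$. Put $b_k'=b_k-b_{k-1}$ for $k>-m$, and $b'_{-m}=0$. For $k>-m$, $b_k'$ equals $\pm\sigma_i$ for some $i$.

Call an expression of the form $\mathrm{Re}\sum c_{h,\va}\omega^{h\sig\cdot(\xx+\va)}$, with $h\in\{1,2\}$, a \emph{wave} of size $\sum|c_{h,\va}|$. The sine and cosine of $\varphi_k$ are waves of size $1$. Since $2$ is invertible modulo $q$, so are the sine and cosine of $\varphi_k+\varphi_{k'}$. With $s=\lfloor q/4\rfloor$, we have
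\[
\sigma_i=\frac{\omega^{s\sigma_i}-\omega^{-s\sigma_i}}{2\mathrm i\sin(2\pi s/q)}.
\]
So multiplying a wave by $\sigma_i$ gives a wave of at most twice the size. Multiplying it by a real polynomial $p$ of degree at most $3$ therefore increases its size by a factor of at most $8\|p\|_1$.

\emph{Step 1: annotators as flows.} We use the intervals $L_k=[-m,k]$ and $R_k=[k+1,m+1]$ for $|k|\le m$, the singletons $S_k=\{k\}$ for $-m<k\le m$, and the full interval $U$. A real function $J$ on these intervals is a \emph{flow} if
\[
J(L_k)+J(S_k)=J(R_k)+J(S_{k+1})\qquad(|k|\le m),
\]
with undefined terms read as zero. Its \emph{value} is $J(U)+\sum_kJ(L_k)$. View each interval as an edge from its left boundary to its right boundary. Paths from the leftmost to the rightmost boundary are then partitions of the ranks. By path decomposition, a nonnegative flow $J$ of value $1$ defines a random partition that contains $I$ with probability $J(I)$. This annotator reports $I$ with probability $J(I)P(I\mid\xx)$, and it cuts at $k$ with probability at least $J(L_k)$.

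Following the three terms of \eqref{eq:cdf}, write
\[
P(I\mid\xx)=P_0(I)+\Delta b(I)+\varepsilon r(I).
\]
Here $b(L_k)=b_k$, $b(R_k)=-b_k$, $b(S_k)=b_k'$ and $b(U)=0$. The function $r$ is defined in the same way from $\sin\varphi_k$. We have $P_0(I)\ge\Delta q/4$ and $\|P_0(I)+\Delta b(I)\|_1\le2P_0(I)$. By telescoping, for any flow $J$, both $\sum_IJ(I)P_0(I)$ and $\sum_IJ(I)(P_0(I)+\Delta b(I))$ equal the value of $J$.

We build a flow $J_0+J_1+J_2$ of value $2$. The annotator will use half of it.

\emph{Step 2: a flow that does not depend on $\sig$.} Let $k_i$ be the index with $\va_{k_i}=2dq\,\ee_i$. Let $\gamma=1/(8m+4)$, and put
\[
\alpha_k=\frac{1-\sum_ix_i/(2dq)}{2m+1}+\sum_i\frac{x_i}{2dq}\I_{\{k=k_i\}},\qquad
\beta_k=\alpha_k-\gamma\I_{\{k=-m\}}+\gamma\I_{\{k=m\}}.
\]
Then $\alpha_k\ge2\gamma$, $\sum_k\alpha_k=1$ and $\sum_k\alpha_k\va_k=\xx$. It follows that
\begin{equation}\label{eq:balance}
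\sum_k\alpha_kb_k=0,\qquad\sum_k(\beta_kb_k-\gamma b_k')=0.
\end{equation}
Set $J_0(L_k)=\alpha_k$, $J_0(R_k)=\beta_k$, $J_0(S_k)=\gamma$ and $J_0(U)=1$. This is a flow of value $2$, and $\gamma\le J_0\le1$.

\emph{Step 3: a first order correction.} Set $J_1(U)=0$ and
\[
J_1(L_k)=-2\Delta\alpha_kb_k,\quad J_1(R_k)=2\Delta(\beta_kb_k-\gamma b_k'),\quad J_1(S_k)=\sum_{j<k}\big(J_1(L_j)-J_1(R_j)\big).
\]
By \eqref{eq:balance}, $J_1$ is a flow of value $0$. Also $\|J_1(I)\|_1=O(\Delta m)=O(m^{-4})$. Consider the residual
\[
\nu=(J_0+J_1)(P_0+\Delta b)-J_0P_0.
\]
By Step 1, $\sum_I\nu(I)=0$. Substituting the definitions gives $\nu(U)=0$ and
\begin{align*}
\nu(L_k)&=\Delta z_kJ_1(L_k),\\
\nu(S_k)&=\Delta\gamma b_k'+\Delta(z_k-z_{k-1})J_1(S_k),\\
\nu(R_k)&=-\Delta\gamma b_k'-\Delta z_kJ_1(R_k).
\end{align*}
List the intervals other than $U$ in the order
\[
I_1,I_2,\ldots\ =\ R_{-m},\,L_{-m},\ \ S_{-m+1},\,R_{-m+1},\,L_{-m+1},\ \ \ldots,\ \ S_m,\,R_m,\,L_m.
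\]
Let $\Gamma_j=\nu(I_1)+\ldots+\nu(I_j)$, a polynomial of degree at most $2$. The terms $\pm\Delta\gamma b_k'$ cancel in adjacent pairs. All the other terms together have norm $O(\Delta^2m^4)=O(\Delta\gamma)$. Hence $\|\Gamma_j\|_1=O(\Delta\gamma)$. The last partial sum is zero, so, summing over consecutive pairs,
\begin{equation}\label{eq:nu}
\nu(I)=\sum_j\Gamma_j\big(\I_{\{I=I_j\}}-\I_{\{I=I_{j+1}\}}\big).
\end{equation}

\emph{Step 4: cancelling the residual with the ripple.} Since $b_k'=\pm1$, we have $\sin(\varphi_k-\varphi_{k-1})=\cos(2\pi/q)$. Call this constant $c_q$. To each consecutive pair we attach a partition $\Pi_j$ and a wave $\psi_j$ of size $O(1)$:
\[
\begin{array}{c|c|c}
(I_j,I_{j+1})&\Pi_j&\psi_j\\\hline
(R_k,L_k)&\{L_k,R_k\}&-2\sin\varphi_k\\
(L_{k-1},S_k)&\{L_{k-1},S_k,R_k\}&-(2/c_q)\cos\varphi_k\\
(S_k,R_k)&\{L_{k-1},S_k,R_k\}&(2/c_q)\cos\varphi_{k-1}
\end{array}
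\]
We apply $2\sin^2a=1-\cos2a$ and $2\cos a\sin b=\sin(b-a)+\sin(a+b)$. Up to waves of size $O(1)$, the product $\psi_j\sin\varphi_k$ equals $-1$ in the first row. In the same sense, the pair $(\psi_j\sin\varphi_{k-1},\psi_j\sin\varphi_k)$ equals $(1,0)$ in the second row and $(0,1)$ in the third. So in all three rows, for $I\in\Pi_j$,
\begin{equation}\label{eq:move}
\psi_j\,r(I)=\I_{\{I=I_j\}}-\I_{\{I=I_{j+1}\}}+(\text{a wave of size }O(1)).
\end{equation}
Define
\[
J_2(I)=-\frac1\varepsilon\sum_j\Gamma_j\psi_j\big(\I_{\{I\in\Pi_j\}}-\I_{\{I=U\}}\big).
\]
This is a combination of differences of partitions, so it is a flow of value $0$. Each $\Gamma_j\psi_j/\varepsilon$ is a wave of size $O(\gamma/\sqrt q)$. There are $O(m)$ indices $j$, and an interval $I\ne U$ lies in at most three of the $\Pi_j$. So for every $I$, $J_2(I)$ is a wave of size $O(q^{-1/2})J_0(I)$.

For large $d$, the flow $J=J_0+J_1+J_2$ therefore satisfies $J\ge J_0/2$. Thus $J/2$ defines an annotator. It cuts at each $k$ with probability at least $\alpha_k/4\ge\gamma/2\ge1/(8K)$. It reports $I$ with probability $J(I)P(I\mid\xx)/2$, and
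\[
JP=J_0P_0+(\nu+\varepsilon J_2r)+\varepsilon(J_0+J_1)r+J_2(P_0+\Delta b).
\]
By \eqref{eq:nu} and \eqref{eq:move}, the second term is a wave of size $O(\Delta\gamma)$. The third is a wave of size $O(\varepsilon)J_0$. The fourth is a wave of size $O(q^{-1/2})J_0P_0$. As $J_0\ge\gamma$ and $P_0\ge\Delta q/4$, all three have size $O(q^{-1/2})J_0P_0$. This proves \eqref{eq:law}, with $p_0=J_0P_0/2$ and the stated bounds.

The frequencies arise from $O(m)$ phases and from monomials of degree at most $3$. They lie in one list $\mathcal F$ of polynomial size that does not depend on $\xx$. Expanding the formulas above computes their coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that an efficient learner exists. We use it to find $\sig$.

\emph{Generating examples.} For $h\in\{1,2\}$ and $e\sim\chi$, let $\lambda_h=\E\,\omega^{he}$. This number is real, and it is at least $1/2$ because $|e|\le q/12$. By Lemma~\ref{lem:annotator}, we can write $p_0(I,\xx)=\sum_{\mathcal F}p_{h,\va}(I,\xx)$ with $p_{h,\va}\ge2|c_{h,\va}|$.

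Choose an interval $I$ and a pair $(h,\va)\in\mathcal F$ uniformly, and let $N$ be the number of such choices. Take a fresh sample $(\xx',s)$ of Assumption~\ref{as:lwe}, and set $\xx=\xx'-\va\bmod q$. Accept $(\xx,I)$ with probability
\[
p_{h,\va}(I,\xx)+\lambda_h^{-1}\,\mathrm{Re}\big(c_{h,\va}(I,\xx)\,\omega^{hs}\big),
\]
which lies in $[0,2p_{h,\va}]\subseteq[0,1]$. For each choice of $(I,h,\va)$, the instance $\xx$ is uniform and $\E[\omega^{hs}\mid\xx]=\lambda_h\omega^{h\sig\cdot(\xx+\va)}$. So the probability of producing and accepting $(\xx,I)$ is $q^{-d}/N$ times \eqref{eq:law}. An attempt thus succeeds with probability $1/N$, and an accepted pair has exactly the law of an interval labeled example. Computing with polynomially many bits changes this law by an exponentially small amount.

\emph{Finding the secret.} Run the learner on these examples with $\epsilon=\Delta$. This takes time polynomial in $d$. Suppose that it succeeds and returns $\hat y(\cdot)$.

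The median $y^*$ is the first $k$ with $z_k\ge0$. Consecutive $z_k$ differ by at least $q/5$, and $|z_0|\le dq$. So $|y^*|\le5d$ and $0\le z_{y^*}\le q/4+1$. Since $|\sig\cdot\va_k|\le|k|$ and $d\le q$, this gives $|y^*-4\sig\cdot\xx/q|=O(1)$.

Also $|2F(z_k)-1|\ge\Delta|z_k|$. By \eqref{eq:excess}, a prediction at distance $j$ from $y^*$ has excess error at least $\Delta q\,j(j-1)/10$. Hence $\E(\hat y-y^*)^2=O(1)$, and for an absolute constant $C$,
\[
\E\big(\hat y(\xx)-4\sig\cdot\xx/q\big)^2\le C.
\]
Let $X_i$ be $x_i$ standardized to mean $0$ and variance $1$. The $X_i$ are orthonormal, and $\sigma_i\,\E[X_i\cdot4\sig\cdot\xx/q]\ge1$. By Bessel's inequality, $\sigma_i\,\E[X_i\hat y(\xx)]\ge1/2$ for all but at most $4C$ indices $i$. We estimate these expectations to within $1/4$ by sampling $\xx$, and take their signs. We then flip a uniformly random set of at most $4C$ signs. The result equals $\sig$ with probability $d^{-O(1)}$, which contradicts Assumption~\ref{as:lwe}.
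\end{proof}

The difficulty of these instances is purely computational. The Bayes mixture of the $2^d$ candidate rankers has regret at most $d\log2$, so polynomially many intervals suffice by the proof of Theorem~\ref{thm:exact}. The difficulty also disappears with exact labels: by \eqref{eq:cdf}, the covariance of $x_i$ with $\I_{\{y\le0\}}$ is $-\Delta\sigma_i\mathrm{Var}(x_i)$. It even disappears if the annotator discloses its cut set, since Isotron can then be run on the examples with $k\in\sC$. Thus the unused cuts, which do not affect the likelihood of the ranker, can decide whether it is learnable in polynomial time.

\section{Conclusions}
\label{sec:concl}
We gave a polynomial time online algorithm that competes with every bounded linear ranker with log-concave noise, on any sequence of interval labels. It recovers the exact ranks without knowing the noise or the annotator. For noise of finite Fisher information, it does so with the same exponents of $T$ and $B$ as the best dimension free learner with exact labels. We also showed that, under learning with errors, interval labels cannot replace exact labels once the noise may be slightly non-log-concave.

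Some questions remain. We have not shown that the dependence on $K$ and $\rho$ is tight, nor the exponent $5/6$ for noise of infinite Fisher information. Our hard instances have $\rho$ of order $1/K$, and we do not know the complexity of general noise when $\rho$ is a constant.

\end{document}
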